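# Pointwise and Uniform Coercivity for Quasi-Variational Inequalities with Analytic Pseudomonotone Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems for quasi-variational inequalities with unbounded constraint sets often require a coercivity condition on every constraint set, with one common radius. We ask when the common radius is automatic. Let $T$ be real-analytic and pseudomonotone on all of $\mathbb R^n$, and let the constraints be $Ay\le\beta(x)$, with $A$ fixed and $\beta$ continuous. We prove that the right-hand sides for which the variational inequality is solvable form a convex, locally polyhedral set. On this set the least-norm solution is locally bounded, even when the solution sets are unbounded. For polynomial $T$ the set is a polyhedron. Hence, if $\beta$ has compact range, pointwise coercivity implies uniform coercivity and the existence of a solution. The implication fails for $C^\infty$ monotone maps and for polynomial maps that are monotone only on the domain of the problem. Every non-polyhedral closed convex set, used as a fixed factor of the constraints, also gives a problem that is coercive pointwise but not uniformly. An application to generalized Nash equilibria is given.

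*Keywords:* Quasi-variational inequality, Pseudomonotone maps, Uniform coercivity, Analytic maps, Nash equilibrium

*MSC:* 49J40, 90C31, 90C33

## 1. Introduction

Given a map $T:\mathbb R^n\to\mathbb R^n$ and a closed convex set $C$, the solution set of the Stampacchia variational inequality is
$$S(T,C)=\{x\in C:\ \langle T(x),y-x\rangle\ge0\ \ \forall y\in C\}.$$
In a quasi-variational inequality the constraint set moves. For a closed convex set $D$ and a map $K:D\rightrightarrows D$, the problem $QVI(T,K)$ asks for a point $x\in S(T,K(x))$.

To treat unbounded constraint sets, Aussel and Sultana [2] imposed the following condition at each $\mu\in D$:
$$(\bar C_\mu)\qquad \exists\rho_\mu>0,\ \forall x\in K(\mu)\setminus\bar B(0,\rho_\mu),\ \exists y\in K(\mu):\ \|y\|<\|x\|,\ \langle T(x),x-y\rangle\ge0 .$$
Their existence theorems use the *uniform coercivity condition* $(\bar C^u)$. It requires, in addition, a number $\rho>\sup_\mu\rho_\mu$ such that every $K(\mu)$ meets $\bar B(0,\rho)$.

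The common radius has remained in later work. Cotrina, Hantoute and Svensson [7] need coercivity only at the fixed points of $K$, but with uniformly bounded radii. Sultana and Valecha [19] assume such a bound even though their constraint sets depend on a parameter in a compact set. This suggests a question in the spirit of the Banach–Steinhaus theorem.

*If every member of a compact family of constraint sets is coercive, is the family uniformly coercive? And how many members must be tested?*

For a continuous pseudomonotone map, $(\bar C_\mu)$ means that $S(T,K(\mu))\ne\emptyset$ (see [5]). When this set is also bounded, classical stability theory applies [11]. The difficulty lies with unbounded solution sets, for which two cases are well understood. For affine maps on polyhedra, one has Robinson's theory of polyhedral multifunctions [16]. For the minimization of faithfully convex functions and of convex or quasiconvex polynomials [3, 4, 18], one uses the fact that a function which is constant on a half-line is invariant in that direction. Neither tool is available for a nonlinear map without a potential. Stability of polynomial variational inequalities has also been studied through the leading homogeneous part of the map [13]. We impose no condition on that part.

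Our aim is to answer the question for constraints $Ay\le\beta(\mu)$ and analytic maps that are pseudomonotone on all of $\mathbb R^n$. Theorem 1 shows that the solvable right-hand sides form a convex, locally polyhedral set on which the coercivity radius can be chosen locally bounded. Thus pointwise coercivity is uniform when $\beta(D)$ is compact. It is also enough to verify solvability at the vertices of a polytope containing $\beta(D)$ (Theorem 2). For polynomial maps we characterize $(\bar C^u)$ without any bound on $\beta$ (Theorem 3). For polynomial pseudomonotone$_*$ maps and bounded $\beta$, coercivity at a single parameter is equivalent to solvability (Theorem 4), which supplies the converse missing from [2, Proposition 1]. We have not found these results in the literature outside the affine and potential cases. Our assumptions on $T$ and $K$ are stronger than those of [2], and Theorem 5 and Example 2 show why they are needed.

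Section 2 collects notation and known facts. Subsection 3.1 studies the lines along which solutions can escape, and Subsection 3.2 contains the general results. Polynomial maps are treated in Subsection 3.3 and the assumptions are examined in Subsection 3.4. Section 4 deals with games.

## 2. Preliminaries

The norm is Euclidean and $\bar B(0,r)$ is the closed ball. A map $T$ is *pseudomonotone* if
$$\langle T(x),y-x\rangle\ge0\ \Rightarrow\ \langle T(y),y-x\rangle\ge0 .$$
Exchanging $x$ and $y$ shows that the same implication holds with both inequalities strict. Unless otherwise stated, $T$ is continuous and pseudomonotone on $\mathbb R^n$. For a closed convex set $C$, Minty's lemma gives
$$S(T,C)=\{x\in C:\ \langle T(y),y-x\rangle\ge0\ \ \forall y\in C\}.\tag{1}$$
This set is closed and convex, and it is non-empty when $C$ is non-empty and compact [11].

For $d\in\mathbb R^n$ put $g_d(x)=\langle T(x),d\rangle$. By pseudomonotonicity, each of the inequalities $g_d\ge0$ and $g_d>0$ propagates from $x$ to $x+\mathbb R_+d$. The opposite inequalities propagate to $x-\mathbb R_+d$. A line with direction $d\neq0$ is called *flat* if $g_d$ vanishes on it.

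We shall use only one property of analytic maps. Its name is borrowed from Rockafellar's faithfully convex functions [18].

**Definition 1.** A continuous map $T$ is *faithful* if, for every $v\in\mathbb R^n$, whenever $g_v$ vanishes on a non-degenerate segment it vanishes on the line containing that segment.

Real-analytic maps are faithful, and so are their products with positive continuous functions.

Fix an $m\times n$ matrix $A$ with rows $a_i$, and set
$$P(b)=\{y:Ay\le b\},\qquad S(b)=S(T,P(b)),\qquad \mathcal L=\{b:S(b)\ne\emptyset\},\qquad r(b)=\operatorname{dist}(0,S(b)).$$
The set $\{b:P(b)\neq\emptyset\}=A\mathbb R^n+\mathbb R^m_+$ is closed. By Hoffman's bound [14], if $b_k\to b$ and $P(b_k)\ne\emptyset$, then each point of $P(b)$ is a limit of points of $P(b_k)$. Hence $S$ has a closed graph.

Let $x\in P(b)$ have active set $I=\{i:\langle a_i,x\rangle=b_i\}$. Then $x\in S(b)$ exactly when $\langle T(x),\cdot\rangle\ge0$ on the cone $Q_I=\{u:\langle a_i,u\rangle\le0\ \forall i\in I\}$. In that case $\Gamma=Q_I\cap T(x)^\perp$ is a face of $Q_I$, and we call $(I,\Gamma)$ the *type* of the solution $x$. There are finitely many types.

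When $P(b)\ne\emptyset$, define the closed convex cone
$$R(b)=\{d:\ Ad\le0,\ g_d\le0\text{ on }P(b)\}.$$
The following facts are standard in recession analysis (see [1, 8, 12]).

**Lemma 1.**

*(a) If $x\in S(b)$ and $d\in R(b)$, then $x+\mathbb R_+d\subseteq S(b)$ and $g_d=0$ on this half-line.*

*(b) If $b_k\to b$, $x_k\in S(b_k)$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$, then $d\in R(b)$.*

*(c) If $P(b)\ne\emptyset$ and $b\notin\mathcal L$, then $R(b)\ne\{0\}$.*

*Proof.* (a) The inclusion follows from (1). Since $Ad\le0$, we have $g_d\ge0$ at every solution, while $g_d\le0$ on $P(b)$.

(b) Clearly $Ad\le0$. Given $y\in P(b)$, take $y_k\in P(b_k)$ tending to $y$. Divide $\langle T(y_k),y_k-x_k\rangle\ge0$ by $\|x_k\|$ and pass to the limit.

(c) For large $k$, take $x_k\in S(T,P(b)\cap\bar B(0,k))$. Then $\|x_k\|=k$, since otherwise $x_k\in S(b)$. Pass to a subsequence and argue as in (b) with $y_k=y$. □

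## 3. Main Results

### 3.1. Coercivity Conditions and Flat Lines

We first restate the coercivity conditions in terms of solutions. The argument is that of [5].

**Lemma 2.** *Let $K$ have non-empty closed convex values, and let $T$ be continuous and pseudomonotone on $D$. Then $(\bar C_\mu)$ holds if and only if $S(T,K(\mu))\ne\emptyset$. Moreover, $(\bar C^u)$ holds if and only if all the sets $S(T,K(\mu))$ meet one ball.*

*Proof.* If $x_0\in S(T,K(\mu))$, then $(\bar C_\mu)$ holds with $y=x_0$ and any $\rho_\mu>\|x_0\|$.

Conversely, assume $(\bar C_\mu)$ and let $\rho>\rho_\mu$. The least-norm point of $K(\mu)$ must lie in $\bar B(0,\rho_\mu)$, so there is $x\in S(T,K(\mu)\cap\bar B(0,\rho))$. There is also $y\in K(\mu)$ with $\|y\|<\rho$ and $\langle T(x),y-x\rangle\le0$: take $y=x$ if $\|x\|<\rho$, and use $(\bar C_\mu)$ otherwise. Then $y$ minimizes $\langle T(x),\cdot\rangle$ on $K(\mu)$ locally, hence globally, and $x$ gives the same value. Thus $x\in S(T,K(\mu))\cap\bar B(0,\rho)$. Both assertions follow. □

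The next result is our main tool. It shows that one flat line forces $g_d$ to have the sign of an affine function on the whole space.

**Proposition 1.** *Let $T$ be faithful and pseudomonotone on $\mathbb R^n$, and let $d\ne0$. Assume one of the following:*

*(i) some line with direction $d$ is flat;*

*(ii) $T$ is polynomial and $g_d\le0$ on some half-line $z_0+\mathbb R_+d$.*

*Then there is an affine function $\ell$, constant in the direction $d$, such that*
$$\operatorname{sgn}g_d(z)=\operatorname{sgn}\ell(z)\qquad\forall z\in\mathbb R^n .$$
*Moreover, if $\ell(x)=0>\ell(x+u)$, then $\langle T(x+td),u\rangle$ has the sign of $t$ for all large $|t|$.*

The proof uses the sets
$$G_d^{\pm}=\{z:\ \pm g_d(z+td)>0\text{ for some }t\in\mathbb R\},$$
which are open and invariant under translation along $d$.

**Lemma 3.** *The sets $G_d^+$ and $G_d^-$ are convex.*

*Proof.* Since $G_d^-=G_{-d}^+$, we treat only $G_d^+$. By invariance, it suffices to consider $z=(1-\lambda)z_0+\lambda z_1$ with $\lambda\in[0,1]$ and $g_d(z_0),g_d(z_1)>0$. For large $t$ we have $\langle T(z_i),z+td-z_i\rangle>0$, hence $\langle T(z+td),z+td-z_i\rangle>0$ for $i=0,1$. The convex combination of these two inequalities is $t\,g_d(z+td)>0$. □

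*Proof of Proposition 1.* We omit the subscript $d$. If $g\equiv0$, take $\ell=0$. From now on $g\not\equiv0$.

*Step 1.* Let $x+\mathbb Rd$ be flat. We claim that
$$x+u\in G^\pm\ \Rightarrow\ \langle T(x+td),u\rangle<0\ \text{ whenever $\pm t$ is large.}\tag{2}$$
Choose $y=x+u+sd$ with $\pm g(y)>0$. When $\pm t$ is large, $\langle T(y),x+td-y\rangle>0$. Therefore
$$0<\langle T(x+td),x+td-y\rangle=-\langle T(x+td),u\rangle .$$

*Step 2.* We show that $G^+\cap G^-=\emptyset$.

Under (i), let $x+\mathbb Rd$ be flat and suppose that $x+u\in G^+\cap G^-$. Let $y=x-\tau u+sd$ with $\tau>0$ and $s\in\mathbb R$. By (2), $\langle T(x+td),y-x-td\rangle>0$ for all large $|t|$. Hence $\langle T(y),y-x\rangle-t\,g(y)>0$ for all large $|t|$, which forces $g(y)=0$. By faithfulness this extends to $\tau=-1$. So $g(x+u+sd)=0$ for every $s$, a contradiction.

Under (ii), write $g(z+td)=\sum_{j\le k}c_j(z)t^j$ with $c_k\not\equiv0$. By propagation of signs, $z\in G^+\cap G^-$ exactly when this polynomial in $t$ has odd degree. If $k$ were odd, the convex set $G^+\cap G^-$ would be dense, hence equal to $\mathbb R^n$. This is impossible because $z_0\notin G^+$. So $k$ is even. The open set $G^+\cap G^-$ then lies in $\{c_k=0\}$ and is empty.

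*Step 3.* Suppose that $g(z)=0$. Then $g\ge0$ on $z+\mathbb R_+d$ and $g\le0$ on $z-\mathbb R_+d$. By Step 2, $g$ vanishes on one of these half-lines, and by faithfulness on both. It follows that $G^\pm=\{\pm g>0\}$.

Faithfulness also shows that $\{g=0\}$ has empty interior, so $G^+\cup G^-$ is dense. If one of the two sets is empty, the other is dense and convex, hence equal to $\mathbb R^n$, and we take $\ell=\pm1$. Otherwise, separation gives an affine function $\ell$ with $G^\pm\subseteq\{\pm\ell>0\}$. Each $G^\pm$ is convex and dense in its open half-space, so it equals that half-space. Invariance of $G^\pm$ shows that $\ell$ is constant in the direction $d$.

For the last assertion, the line $x+\mathbb Rd$ is flat, $x+u\in G^-$ and $x-u\in G^+$. Apply (2). □

The flat directions cannot in general be factored out, as they are in convex minimization. They need not even form a subspace.

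**Example 1.** On $\mathbb R^2$ let $Jx=(x_2,-x_1)$ and
$$T(x)=(1+\|x\|^4)Jx+2x_1^2x_2^2\,x .$$
This is a positive multiple of $Jx+wx$, where in polar coordinates $w=\frac{\varrho^4}{2(1+\varrho^4)}\sin^22\theta$. Note that $w_\varrho\ge0$ and $|w_\theta|<1$. On a line $c+td$ with $c\perp d$ and $\|d\|=1$, the function $g_d$ has the sign of $h(t)=\langle Jc,d\rangle+wt$.

If $c=0$, then $h\equiv0$ on the two axes, and $h$ has the sign of $t$ on all other lines. If $c\ne0$, then $w|t|=\|c\|$ at any zero of $h$, and there
$$h'(t)\ge w-|w_\theta|\,|t|\,\|c\|/\varrho^2=w\,(1-|w_\theta|t^2/\varrho^2)>0 .$$
So $T$ is pseudomonotone, and its flat lines are exactly the two axes.

### 3.2. General Uniformity and Existence Results

Our main theorem concerns the family of variational inequalities on the polyhedra $P(b)$.

**Theorem 1.** *Let $T$ be faithful (for instance, real-analytic) and pseudomonotone on $\mathbb R^n$. Then:*

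*(i) $\mathcal L$ is convex;*

*(ii) each $b\in\mathcal L$ is the center of a closed cube $U$ such that $r$ is bounded on $\mathcal L\cap U$ and $\mathcal L\cap U$ is a polytope;*

*(iii) for each $b\in\mathcal L$ and $\varepsilon>0$, one has $S(b')\subseteq S(b)+\bar B(0,\varepsilon)$ for all $b'$ near $b$;*

*(iv) if $T$ is polynomial, then $\mathcal L$ is a polyhedron and $r$ is bounded on bounded subsets of $\mathcal L$.*

Three lemmas are needed, all under the hypotheses of the theorem. The first uses the familiar device of moving a least-norm point backwards along an asymptotic direction [1]. Proposition 1 is what keeps the moved point a solution.

**Lemma 4.** *Let $b_k\to b$ and $x_k\in S(b_k)$. Assume that $b\in\mathcal L$ or that $T$ is polynomial. Then there is a bounded sequence $z_k\in S(b_k)$ with $x_k-z_k\in R(b)$.*

*Proof.* Let $z_k$ be the least-norm point of $S(b_k)\cap(x_k-R(b))$, and suppose that $(z_k)$ is unbounded. After passing to a subsequence, $\|z_k\|\to\infty$, $z_k/\|z_k\|\to d$, and all $z_k$ have the same type $(I,\Gamma)$. By Lemma 1(b), $d\in R(b)$. Proposition 1 applies to $d$: if $b\in\mathcal L$, then Lemma 1(a) and faithfulness give a flat line, and otherwise its hypothesis (ii) holds. Let $\ell$ be the resulting affine function.

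Put $W=\operatorname{span}\Gamma$ and $V=Q_I\cap(-Q_I)\subseteq\Gamma$. The numbers $\langle a_i,z_k\rangle$, $i\in I$, are bounded. Hence $d\in V$, and the projections $y_k$ of $z_k$ on $V^\perp$ are bounded. We may assume that $y_k\to y$. Since $T(z_k)\perp W$ and $z_k+W=y_k+W$, pseudomonotonicity gives
$$\langle T(y_k+w),y_k+w-z_k\rangle\ge0\qquad\forall w\in W.\tag{3}$$
Dividing by $\|z_k\|$ and passing to the limit, we get $g_d\le0$ on $y+W$. Thus $\ell$ is bounded above on $y+W$, so it is constant in all directions of $W$.

Since $d\in W$, we have $g_d(z_k)=0$. Consequently $\ell$, and with it $g_d$, vanishes on the whole affine space $z_k+W$. Inequality (3) therefore remains true with $z_k$ replaced by $z_k-sd$, for any $s\in\mathbb R$. By (1), applied on $z_k+W$,
$$T(z_k-sd)\perp W .$$

Fix $k$ with $\langle z_k,d\rangle>0$, and fix a finite set of generators of $Q_I$. The generators in $\Gamma$ are orthogonal to $T(z_k-sd)$. The others have positive scalar product with $T(z_k)$, hence with $T(z_k-sd)$ for small $s>0$. For such $s$, the point $z_k-sd$ lies in $P(b_k)$ and has active set $I$. It therefore belongs to $S(b_k)\cap(x_k-R(b))$. Its norm is smaller than $\|z_k\|$ for small $s>0$, a contradiction. □

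The second lemma lowers the dimension, in the manner of facial reduction [6]. Let $d\ne0$ satisfy $Ad\le0$, let $\ell$ be as in the conclusion of Proposition 1, and suppose that $\ell$ vanishes somewhere. Define a hyperplane $H$ and an index set $N$ as follows:

- if $\ell\not\equiv0$, then $H=\{\ell=0\}$ and $N=\{1,\dots,m\}$;
- if $\ell\equiv0$, then $H=d^\perp$ and $N=\{i:\langle a_i,d\rangle=0\}$.

Let $\pi$ be the orthogonal projection onto $H$, and let
$$P'(b)=\{y\in H:\ \langle a_i,y\rangle\le b_i\ \ \forall i\in N\}.$$
Identify $H$ with $\mathbb R^{n-1}$ and replace $T$ by its component parallel to $H$. The problems on $P'(b)$ then form a family of the same kind in dimension $n-1$, with right-hand sides depending affinely on $b$.

**Lemma 5.**

*(a) If $x\in S(b)$ and $\ell(x)=0$, then $\pi x\in S(T,P'(b))$, and its type in the reduced problem depends only on the type of $x$.*

*(b) If $\ell\le0$ on $P(b)$ and $S(T,P'(b))\ne\emptyset$, then $b\in\mathcal L$.*

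*Proof.* Suppose first that $\ell\not\equiv0$. Then (a) is clear: $\pi x=x$, the active set is unchanged, and $\Gamma$ is intersected with the direction space of $H$.

For (b), let $x\in S(T,P'(b))$. Since $g_d=0$ on $H$, (1) gives $x+td\in S(T,P'(b))$ for $t\ge0$. Choose finitely many generators $u_j$ of the cone $\mathbb R_+(P(b)-x)$ with $x+u_j\in P(b)$. If $\ell(x+u_j)=0$, then $x+u_j+td\in P'(b)$, so $\langle T(x+td),u_j\rangle\ge0$. If $\ell(x+u_j)<0$, the same inequality holds for large $t$ by Proposition 1. Thus, for large $t$ and all $y\in P(b)$,
$$\langle T(x+td),y-x-td\rangle=\langle T(x+td),y-x\rangle\ge0 .$$

Suppose now that $\ell\equiv0$, so that $g_d\equiv0$. Let $\langle T(y),u\rangle\ge0$, $s\in\mathbb R$ and $\varepsilon>0$. Pseudomonotonicity at the points $y$ and $y+\varepsilon u+sd$ gives $\langle T(y+\varepsilon u+sd),u\rangle\ge0$. Letting $\varepsilon\to0$, we obtain $\langle T(y+sd),u\rangle\ge0$. Applying this also to $-u$ and $-s$ shows that
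$$\operatorname{sgn}\langle T(\pi y),\pi u\rangle=\operatorname{sgn}\langle T(y),u\rangle\qquad\forall y,u.$$
Adding a large multiple of $d$ to a point makes it satisfy all constraints outside $N$. Hence $\pi P(b)=P'(b)$ and $\pi Q_I=Q_{I\cap N}\cap H$. So a point $x\in P(b)$ is a solution exactly when $\pi x$ is, and the type $(I,\Gamma)$ becomes $(I\cap N,\pi\Gamma)$. □

**Lemma 6.** *Let $x\in S(b)$, $x'\in S(b')$ and $b_t=(1-t)b+tb'$. Then $b_t\in\mathcal L$ for all $t\in[0,1]$. If $x$ and $x'$ have the same type, then also $b_t\in\mathcal L$ for some $t<0$.*

*Proof.* Put $x_t=(1-t)x+tx'$. Then $x_t\in P(b_t)$ for $t\in[0,1]$. If the active sets agree, this also holds for $t<0$ near $0$. We argue by induction on $n$. For $n=0$ every feasible point is a solution, and both assertions follow.

Suppose that $b_t\notin\mathcal L$ for some $t\in\,]0,1[$. By Lemma 1(c), there is $d\in R(b_t)\setminus\{0\}$. Then $x_t\notin G_d^+$, so by Lemma 3 one of $x,x'$ lies outside $G_d^+$. Since $g_d(x)\ge0$ and $g_d(x')\ge0$, the function $g_d$ vanishes on the half-line issuing from that point in the direction $d$. Proposition 1 gives an affine function $\ell$, and $\ell\le0$ on $P(b_t)$. From $\ell(x)\ge0$, $\ell(x')\ge0$ and $\ell(x_t)\le0$ we get $\ell(x)=\ell(x')=0$. By Lemma 5(a) and induction, $S(T,P'(b_t))\ne\emptyset$. Lemma 5(b) gives $b_t\in\mathcal L$, a contradiction.

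Now let $x$ and $x'$ have the same type $(I,\Gamma)$, and suppose that $b_t\notin\mathcal L$ for all $t<0$. For $t<0$ near $0$, choose unit vectors $d_t\in R(b_t)$. Let $d$ be a cluster point as $t\uparrow0$. By Hoffman's bound, $d\in R(b)$. By Lemma 1(a), the line $x+\mathbb Rd$ is flat, so Proposition 1 again gives $\ell$.

Since $d\in Q_I$ and $g_d(x)=0$, we have $d\in\Gamma$. Hence $g_d(x')=0$, and $\ell(x_t)=0$ for every $t$. Since $\ell\le0$ on $P(b)$ and $\ell(x)=0$, the linear part of $\ell$ is non-positive on $Q_I$. As $P(b_t)\subseteq x_t+Q_I$, it follows that $\ell\le0$ on $P(b_t)$ for every $t$. By Lemma 5(a) and induction, $S(T,P'(b_t))\neq\emptyset$ for some $t<0$. Lemma 5(b) gives a contradiction. □

*Proof of Theorem 1.* Assertion (i) is part of Lemma 6. The bounds on $r$ in (ii) and (iv) follow from Lemma 4.

For (iii), let $b_k\to b\in\mathcal L$ and $x_k\in S(b_k)$, and take $z_k$ from Lemma 4. By Lemma 1(a),
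$$\operatorname{dist}(x_k,S(b))\le\operatorname{dist}(z_k,S(b)).$$
The right side tends to $0$, because $(z_k)$ is bounded and $S$ has a closed graph.

It remains to prove polyhedrality. In (ii), let $U$ be a closed cube centered at $b$ such that $r$ is bounded on $\mathcal L\cap U$. In (iv), let $U=\mathbb R^m$. The bounds on $r$ and the closed graph show that the convex set $\mathcal L\cap U$ is closed.

Label each point of $\mathcal L\cap U$ by the type of one of its solutions and by the smallest face of $U$ containing it. There are finitely many labels. By Lemma 6, the segment joining two points with the same label can be prolonged at both ends within $\mathcal L\cap U$. Hence any face of $\mathcal L\cap U$ containing one of these points contains the other. So $\mathcal L\cap U$ has finitely many faces. A closed convex set with finitely many faces is a polyhedron [17, Theorem 19.1]. □

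We return to quasi-variational inequalities. Call $K:D\rightrightarrows D$ *linearly constrained* if $D$ is non-empty, closed and convex, and
$$\emptyset\neq K(\mu)=P(\beta(\mu))\subseteq D\qquad\forall\mu\in D$$
for a continuous map $\beta:D\to\mathbb R^m$. The values of $K$ may have empty interior.

**Theorem 2.** *Let $T$ be faithful and pseudomonotone on $\mathbb R^n$, and let $K$ be linearly constrained. Then $(\bar C^u)$ holds and $QVI(T,K)$ has a solution in each of the following cases:*

*(i) $(\bar C_\mu)$ holds for every $\mu\in D$ and $\beta(D)$ is compact;*

*(ii) $(\bar C_\mu)$ holds for every $\mu\in D$, $\beta(D)$ is bounded and $T$ is polynomial;*

*(iii) $\beta(D)\subseteq\operatorname{conv}\{b^1,\dots,b^p\}$, where each $S(b^j)$ is non-empty.*

*Proof.* By Lemma 2 and Theorem 1, in each case $\beta(D)$ lies in a compact subset of $\mathcal L$. By Theorem 1(ii), $r\le\rho$ on $\beta(D)$ for some $\rho$, and Lemma 2 gives $(\bar C^u)$.

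The map $\mu\mapsto S(\beta(\mu))\cap\bar B(0,\rho)$ sends the non-empty compact convex set $D\cap\bar B(0,\rho)$ into itself. It has non-empty convex values and a closed graph. Kakutani's theorem provides a fixed point. □

### 3.3. Quasi-Variational Inequalities with Polynomial Maps

If $\beta$ is unbounded, pointwise coercivity is not enough. For $T\equiv-1$ and $K(\mu)=[0,\mu+1]$ on $D=\mathbb R_+$, there is no solution. Here coercivity is due to a constraint that moves off to infinity. We show that, for polynomial maps and $\beta$ bounded below, this is the only obstruction to uniformity. For $s\in\mathbb R$, put
$$K^s(\mu)=\{y\in\mathbb R^n:\ \langle a_i,y\rangle\le\beta_i(\mu)\text{ for all $i$ with }\beta_i(\mu)\le s\}.$$

**Theorem 3.** *Let $T$ be polynomial and pseudomonotone on $\mathbb R^n$, and let $K$ be linearly constrained. Then $(\bar C^u)$ holds if and only if both of the following conditions hold:*

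*(i) each $\beta_i$ is bounded below on $D$;*

*(ii) there is $s_0$ such that $S(T,K^s(\mu))\ne\emptyset$ for all $s\ge s_0$ and $\mu\in D$.*

*In that case $QVI(T,K)$ has a solution.*

*Proof.* Let $\alpha=\max_i\|a_i\|$. Under $(\bar C^u)$, there are $\rho$ and solutions $x_\mu\in S(\beta(\mu))$ with $\|x_\mu\|\le\rho$. Then $\beta_i\ge-\alpha\rho$. Every constraint with $\beta_i(\mu)>\alpha\rho$ is inactive at $x_\mu$, so (ii) holds with $s_0=\alpha\rho$.

Conversely, assume (i) and (ii). Apply Theorem 1(iv) to each of the finitely many matrices formed from rows of $A$. For every $s\ge s_0$, this gives a number $M(s)$ such that all the sets $S(T,K^s(\mu))$ meet $\bar B(0,M(s))$. Define $s_{j+1}=\max\{s_j+1,\alpha M(s_j)\}$.

Given $\mu$, one of the $m+1$ intervals $]s_j,s_{j+1}]$, $0\le j\le m$, contains no $\beta_i(\mu)$. For this $j$, take $x\in S(T,K^{s_j}(\mu))$ with $\|x\|\le M(s_j)$. Each deleted constraint satisfies $\langle a_i,x\rangle\le s_{j+1}<\beta_i(\mu)$, so $x\in S(T,K(\mu))$. Hence $r(\beta(\mu))\le\max_{j\le m}M(s_j)$, and we conclude as in Theorem 2. □

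A pseudomonotone map is called *pseudomonotone$_*$* [9] if the equalities $\langle T(x),y-x\rangle=\langle T(y),y-x\rangle=0$ imply that $T(x)$ is a positive multiple of $T(y)$. Paramonotone maps and gradients of pseudoconvex functions belong to this class. For such maps one parameter decides everything.

**Theorem 4.** *Let $T$ be polynomial and pseudomonotone$_*$ on $\mathbb R^n$, and let $K$ be linearly constrained with $\beta$ bounded. The following are equivalent:*

*(i) $QVI(T,K)$ has a solution;*

*(ii) $(\bar C_\mu)$ holds for some $\mu\in D$;*

*(iii) $(\bar C^u)$ holds.*

*Proof.* By Lemma 2 and Theorem 2(ii), it suffices to show that if $\mathcal L\ne\emptyset$, then every $b$ with $P(b)\neq\emptyset$ belongs to $\mathcal L$. We use induction on $n$, the case $n=0$ being trivial.

Let $x'\in S(b')$, and suppose that $P(b)\ne\emptyset$ and $b\notin\mathcal L$. Take $d\in R(b)\setminus\{0\}$, and let $\ell$ be given by Proposition 1. If $\ell$ were not constant, some function $\langle T(\cdot),u\rangle$ would change sign along a flat line, which pseudomonotonicity$_*$ forbids. So $\ell$ is constant. Since $\ell(x')\ge0$ and $\ell\le0$ on $P(b)$, we have $\ell\equiv0$. The reduced map is again polynomial and pseudomonotone$_*$. Lemma 5 and induction give $b\in\mathcal L$, a contradiction. □

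**Remark 1.** Monotonicity cannot replace pseudomonotonicity$_*$ here. On $D=\mathbb R^2$, take $T(x)=(x_2,-x_1)$ and $K(\mu)=\{\min(1,\|\mu-(1,0)\|)\}\times\mathbb R$. Then $(\bar C_\mu)$ holds exactly at $\mu=(1,0)$, which is not a fixed point of $K$.

### 3.4. The Role of the Assumptions

The restriction to polyhedra is forced by the problem, already for linear maps. The next theorem may be compared with the characterization of polyhedra by Lipschitz continuity of their sections, due to Walkup and Wets [20].

**Theorem 5.** *For a non-empty closed convex set $C\subseteq\mathbb R^k$, the following are equivalent:*

*(i) $C$ is a polyhedron;*

*(ii) for every skew-symmetric linear map $T$ on $D=\mathbb R^{4k}$ and every continuous $h:D\to\mathbb R^{2k}$ with compact range, the map $K(\mu)=C\times\mathbb R^k\times\{h(\mu)\}$ satisfies $(\bar C^u)$ whenever it satisfies $(\bar C_\mu)$ for all $\mu$.*

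*Proof.* Theorem 2(i) gives (i) ⇒ (ii). Suppose that $C$ is not a polyhedron. For a symmetric matrix $B$ to be chosen, define the skew-symmetric map
$$T(y,\lambda,p,q)=(p+B\lambda,\ q-By,\ -y,\ -\lambda).$$
With $N_C$ denoting the normal cone, the solutions on $C\times\mathbb R^k\times\{(p,q)\}$ are given by
$$y\in C,\qquad By=q,\qquad -(p+B\lambda)\in N_C(y).\tag{4}$$
Let $\Lambda$ be the set of $(p,q)$ for which (4) is solvable. It contains the convex set $\{0\}\times BC$, and it is stable under $(p,q)\mapsto(tp,q)$ for $t\ge0$.

It is enough to find points $(p_j,q_j)\in\Lambda$ that converge to a point of $\{0\}\times BC$ and whose least-norm solutions are unbounded. Indeed, join $(p_j,q_j)$ to $(p_{j+1},q_{j+1})$ by segments through $(0,q_j)$ and $(0,q_{j+1})$. This gives a continuous path $\gamma:[0,1]\to\Lambda$ with $\gamma(1/j)=(p_j,q_j)$. By Lemma 2, $h(\mu)=\gamma(\min\{1,\|\mu\|\})$ violates (ii).

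Let $E$ be the direction space of the affine hull of $C$. Within that hull, $C$ is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique [17, Theorem 18.8]. So there are infinitely many distinct unit vectors $n_j\in E$ such that $\mathbb R_+n_j+E^\perp$ is the normal cone at some point of $C$. Let $F_j$ be the face on which $\langle n_j,\cdot\rangle$ is maximal. The normal cone is then $\mathbb R_+n_j+E^\perp$ throughout the relative interior of $F_j$.

If $\operatorname{dist}(0,F_j)$ is unbounded, take $B=0$, $q_j=0$ and $p_j=-n_j/j$. Then (4) means $y\in F_j$, and we are done.

Otherwise, choose bounded points $y_j$ in the relative interiors of the $F_j$. Passing to a subsequence, we may assume that $y_j\to\bar y\in C$, $n_j\to\bar n$ and $n_j\ne\pm\bar n$. Along a further subsequence, there is a unit vector $v\in E\cap\bar n^\perp$ with $\alpha_j:=\langle n_j,v\rangle>0$. Note that $\alpha_j\to0$. Let $B$ be the orthogonal projection onto $v^\perp$, and put $q_j=By_j$ and $p_j=-\alpha_j^{1/2}v$. Then $(p_j,q_j)\to(0,B\bar y)$, and (4) is solved by $y=y_j$ and $\lambda=-\alpha_j^{-1/2}n_j$.

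In any solution of (4), $y$ maximizes $\langle v,\cdot\rangle$ on $C\cap(y_j+\mathbb Rv)$, so $y=y_j$. Hence $\alpha_j^{1/2}v-B\lambda\in tn_j+E^\perp$ for some $t\ge0$. The scalar product with $v$ gives $t=\alpha_j^{-1/2}$. Therefore $\|\lambda\|\ge\alpha_j^{-1/2}-\alpha_j^{1/2}\to\infty$. □

The other assumptions of Theorem 2(i) cannot be dropped either, even if one asks only for the existence of a solution.

**Example 2.** In a)–c) below, $(K_s)_{s\in[0,1]}$ is a closed, lower semi-continuous family of polyhedra in $D$. Every $S_s=S(T,K_s)$ is non-empty, and $\|x\|\ge1/s$ on $S_s$ when $s>0$. Choose $a\in D\setminus S_0$ with $a\ne0$, and set
$$\sigma(\mu)=\min\Big\{\frac1{1+\|\mu\|},\ \frac{\|\mu-a\|}{\|a\|}\Big\},\qquad K(\mu)=K_{\sigma(\mu)} .$$
Then $\sigma(D)=[0,1]$ and $(\bar C_\mu)$ holds for all $\mu$. However, $QVI(T,K)$ has no solution. A solution $x$ with $\sigma(x)=0$ would equal $a$, and one with $\sigma(x)>0$ would satisfy $\|x\|\ge1+\|x\|$.

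a) *A $C^\infty$ monotone map.* Let $D=\mathbb R^3$, and consider the closed convex cone $\Omega=\{x:x_2,x_3\ge0,\ x_1^2\le x_2x_3\}$. Let $(v_j)$ be dense among the unit vectors of its polar cone. Let $\varphi$ be a $C^\infty$ convex function that is zero on $]-\infty,0]$ and positive elsewhere. Then $f=\sum_j2^{-j}\varphi(\langle v_j,\cdot\rangle)$ is $C^\infty$, convex and non-negative, with zero set $\Omega$. Take $T=\nabla f$ and $K_s=\{x:x_1\ge s,\ x_2\le s^3\}$. The set $K_s\cap\Omega$ contains $0$ if $s=0$, and $(s,s^3,1/s)$ if $s>0$. It therefore equals $S_s$, and $x_3\ge1/s$ on it when $s>0$.

b) *A polynomial map that is monotone only on $D$.* As in Megiddo's example [15], we use a Lagrangian. On $D=\mathbb R^3\times\mathbb R_+$, let $T=(\nabla_uL,-\partial_\lambda L)$ with
$$L(u,\lambda)=(u_1-u_3)^2+\lambda(u_1^2-u_2).$$
This map is monotone on $D$, because $L$ is convex-concave there. Take $K_s=\{(u,\lambda)\in D:u_2=s^4,\ u_3=s+s^2\}$. The solutions are given by $(1+\lambda)u_1=s+s^2$, $u_1^2\le s^4$ and $\lambda(u_1^2-s^4)=0$. For $s=0$ the origin is a solution. For $s>0$ the only solution has $\lambda=1/s$.

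c) *A moving matrix.* Take $D=\mathbb R^2$, $T\equiv(0,1)$ and $K_s=\{x:x_2\ge0,\ s^2x_1+x_2\ge s\}$. Then $S_0=\mathbb R\times\{0\}$, and $S_s=[1/s,\infty[\,\times\{0\}$ for $s>0$.

**Remark 2.** Theorem 2(ii) does not extend to analytic maps. The map $T(x)=(-x_2,\ x_1-e^{-x_2})$ is monotone on $D=\mathbb R^2$. For $K(\mu)=\{e^{-1-\|\mu\|}\}\times\mathbb R$, the only point of $S(T,K(\mu))$ has $x_2=1+\|\mu\|$. So $\beta$ is bounded and every $(\bar C_\mu)$ holds, but there is no solution.

## 4. Application to GNEP

Consider finitely many players $\nu$, with non-empty closed convex sets $C_\nu\subseteq\mathbb R^{n_\nu}$, and put $C=\prod_\nu C_\nu\subseteq\mathbb R^n$. Given the strategies $x^{-\nu}$ of the others, player $\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over
$$K_\nu(x^{-\nu})=\{y^\nu:\ A_\nu y^\nu\le\beta_\nu(x^{-\nu})\}.$$
We assume that these sets are non-empty subsets of $C_\nu$ and that $\beta=(\beta_\nu)_\nu$ is continuous on $C$. A solution of this generalized Nash equilibrium problem (GNEP) is a point $x\in C$ at which every player's strategy is feasible and optimal.

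For a fixed vector $b=(b_\nu)_\nu$, let $\mathcal G(b)$ be the ordinary Nash game with the same costs and with strategy sets $\{y^\nu:A_\nu y^\nu\le b_\nu\}$. The next result deduces the existence of a generalized equilibrium from that of ordinary equilibria. Unlike [2, Theorem 5] and [7, Theorem 4.2], it assumes no common coercivity radius.

**Theorem 6.** *Let each $\theta_\nu$ be real-analytic on $\mathbb R^n$ and convex in $x^\nu$, and let $F=(\nabla_{x^\nu}\theta_\nu)_\nu$ be pseudomonotone on $\mathbb R^n$. Then the vectors $b$ for which $\mathcal G(b)$ has an equilibrium form a convex set, which is a polyhedron if the costs are polynomial. The GNEP has a solution in each of the following cases:*

*(i) $\mathcal G(\beta(x))$ has an equilibrium for every $x\in C$, and $\beta(C)$ is compact (or only bounded, if the costs are polynomial);*

*(ii) $\beta(C)\subseteq\operatorname{conv}\{b^1,\dots,b^p\}$, and each $\mathcal G(b^j)$ has an equilibrium.*

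*Proof.* Let $A$ be the block diagonal matrix with blocks $A_\nu$, and let $K(x)=P(\beta(x))$. By convexity in the players' own variables, the equilibria of $\mathcal G(b)$ are the points of $S(F,P(b))$, and the solutions of the GNEP are those of $QVI(F,K)$ (see [10]). Apply Theorems 1 and 2. □
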